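\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{\bf A Short Proof of Global $L^1$ Exponential Convergence of a Boundary Observer for Uniformly Parabolic Quasilinear Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of a theorem of Belhadjoudja and Morris: for classical solutions of the one-dimensional quasilinear diffusion equation with insulated ends, and a diffusivity bounded below by a positive constant, their boundary observer converges globally and exponentially in $L^1$. We integrate the absolute value of the estimation error twice in space. The result is a subsolution of the linear heat equation, and its value at the measured end is a multiple of the $L^1$ norm of the error. The theorem then follows from the maximum principle, with the same decay rate and a smaller overshoot constant.
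\end{abstract}

\section{Introduction}

Diffusivities that depend on the state occur in models of heat conduction at high temperature and of flow through porous media \cite{vazquez}. In such processes, sensors can often be placed only at the boundary, and the state in the interior has to be estimated by an observer.

For the equation $z_t=\Psi(z)_{xx}$ on $[0,1]$, with insulated ends and output $z(1,t)$, Belhadjoudja and Morris first analyzed a backstepping observer and estimated a bounded region of attraction \cite{BMback}. In \cite{BM}, they introduced an observer with a nonlinear boundary correction. Assuming $\Psi'\geq\mu>0$, they proved for classical solutions that its error decays exponentially in $L^1$, however large it is initially. Their proof is the only one known to us. It starts from a quadratic functional of the primitive of the error, whose decay rate comes from a Poincar\'e-type inequality proved with a Riccati equation. Since that functional does not control the $L^1$ norm, the proof continues with a space-time $L^2$ estimate, a separate $L^1$ contraction property, and an average over a time window, with short times treated apart.

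We prove the same theorem, with a smaller overshoot constant, using one auxiliary function. If $e$ is the estimation error and $k>0$ is the observer gain, let $F$ solve
\[
-F_{xx}=|e|,\qquad F_x(0,t)=0,\qquad F_x(1,t)=-kF(1,t).
\]
Then $kF(1,t)$ is exactly the $L^1$ norm of the error. We show that $F_t\leq\mu F_{xx}\leq 0$, in time-integrated form. Thus the norm is nonincreasing, and comparison of $F$ with the first mode of the heat equation shows that it decays exponentially. No $L^2$ estimate, Poincar\'e inequality or time averaging is needed.

The tools are classical. The regularization of the absolute value is the one behind Kato's inequality \cite{kato}, and it is also used for the contraction property in \cite{BM}. Potentials of solutions to nonlinear diffusion equations were used by Pierre \cite{pierre}. Applying them to the absolute difference of two solutions is a technique of Herrero and Pierre \cite{HP}; see also \cite[Lemma 2.1]{DS}. For nonnegative solutions to Dirichlet problems, the decrease of the Green potential is found in \cite[Proposition 4.2]{BV}. Lemma \ref{lem1} below is a version of these estimates for the boundary conditions created by the observer. Lemma \ref{lem2} is the standard maximum principle argument in which one divides by a positive solution \cite{PW}. Our contribution is to notice that these two facts give the whole theorem, because the potential at the measured end is proportional to the norm to be estimated. Both lemmas are proved in full.

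\section{Notations}

For continuous $f:[0,1]\to\mathbb{R}$, we write $|f|_{L^1}:=\int_0^1|f(x)|dx$. Subscripts $x$ and $t$ denote partial derivatives in space and time. We set $\sign(a):=a/|a|$ for $a\neq0$, and $\sign(0):=0$. For $\beta\in(0,1)$, the symbols $\mathscr{H}^{2+\beta}$ and $\mathscr{H}^{2+\beta,1+\beta/2}$ stand for the usual H\"older and parabolic H\"older spaces \cite{LSU}.

\section{System Description}

The setting is that of \cite{BM}. The system, posed for $x\in[0,1]$ and $t\geq0$, is
\[
\Sigma:\left\{
\begin{aligned}
z_t&=\Psi(z)_{xx},\\
\Psi(z)_x\big|_{x=0}&=\Psi(z)_x\big|_{x=1}=0,\\
z(x,0)&=z_o(x),
\end{aligned}\right.
\]
and its output is $y(t):=z(1,t)$.

\begin{assumption}\label{ass1}
$\Psi\in\mathscr{C}^3(\mathbb{R})$, and $\Psi'\geq\mu$ for some constant $\mu>0$.
\end{assumption}

\begin{assumption}\label{ass2}
$z_o\in\mathscr{H}^{2+\beta}([0,1])$ for some $\beta\in(0,1)$, and $z_o$ satisfies the boundary conditions of $\Sigma$.
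\end{assumption}

By a \emph{forward-complete classical solution} we mean a function that belongs to $\mathscr{H}^{2+\beta,1+\beta/2}([0,1]\times[0,T])$ for every $T>0$ and satisfies the equation, the boundary conditions and the initial condition pointwise.

\section{Observer Design}

For a gain $k>0$, the observer introduced in \cite{BM} is
\[
\hat\Sigma:\left\{
\begin{aligned}
\hat z_t&=\Psi(\hat z)_{xx},\\
\Psi(\hat z)_x\big|_{x=0}&=0,\\
\Psi(\hat z)_x\big|_{x=1}&=k\big(\Psi(y(t))-\Psi(\hat z(1,t))\big),\\
\hat z(x,0)&=\hat z_o(x).
\end{aligned}\right.
\]

\begin{assumption}\label{ass3}
$\hat z_o\in\mathscr{H}^{2+\beta}([0,1])$, and $\hat z_o$ satisfies the boundary conditions of $\hat\Sigma$ at $t=0$.
\end{assumption}

Under Assumptions \ref{ass1}--\ref{ass3}, each of $\Sigma$ and $\hat\Sigma$ has exactly one forward-complete classical solution. This is recorded in \cite[Propositions 1 and 2]{BM} as a consequence of \cite[Page 491, Theorem 7.4]{LSU}. It supplies the solutions that the theorem is about, and plays no part in the stability proof.

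Set
\[
e:=z-\hat z,\qquad e_o:=z_o-\hat z_o,\qquad w:=\Psi(z)-\Psi(\hat z).
\]
The functions $e$, $e_t$, $w$, $w_x$, $w_{xx}$ are continuous on $[0,1]\times[0,+\infty)$, and
\begin{equation}\label{error}
e_t=w_{xx},\qquad w_x(0,t)=0,\qquad w_x(1,t)=-kw(1,t).
\end{equation}
The nonlinearity will enter only through two consequences of $\Psi'\geq\mu$ and the mean value theorem:
\begin{equation}\label{sector}
\sign(w)=\sign(e),\qquad |w|\geq\mu|e|.
\end{equation}

\section{\texorpdfstring{$L^1$}{L1} Global Exponential Stability}

Our goal is the following estimate.

\begin{theorem}\label{thm1}
Let $k>0$, let Assumptions \ref{ass1}--\ref{ass3} hold, and let $z$ and $\hat z$ be the forward-complete classical solutions to $\Sigma$ and $\hat\Sigma$. Let $\xi\in(0,\pi/2)$ be defined by $\xi\tan(\xi)=k$, and set
\[
\lambda:=\xi^2,\qquad C_0:=(1+k)\cos(\xi)=\cos(\xi)+\xi\sin(\xi).
\]
Then, for all $t\geq0$,
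\begin{equation}\label{main}
|e(\cdot,t)|_{L^1}\leq\min\left\{1,C_0\exp(-\lambda\mu t)\right\}|e_o|_{L^1}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem1}
The derivative of $\cos(\xi)+\xi\sin(\xi)$ is $\xi\cos(\xi)$, which is positive on $(0,\pi/2)$. Hence $1<C_0<\pi/2$. Theorem 1 of \cite{BM} is \eqref{main} with $C_0$ replaced by $C_1:=\sqrt{\exp(1)(\xi^2+\xi\cot(\xi))}$. It follows from Theorem \ref{thm1}, because
\[
C_1^2=\exp(1)\,\frac{\xi}{\sin(\xi)}\,C_0>\exp(1)\,C_0>C_0^2 .
\]
\end{remark}

\subsection{Preliminary Lemmas}

For $x,s\in[0,1]$ and $t\geq0$, let
\[
G(x,s):=1+\frac1k-\max\{x,s\}>0,\qquad F(x,t):=\int_0^1G(x,s)\,|e(s,t)|\,ds .
\]
The function $F$ is continuous and nonnegative, and $F_x(x,t)=-\int_0^x|e(s,t)|ds$. Hence $F(\cdot,t)\in\mathscr{C}^2([0,1])$, and
\begin{equation}\label{F}
F_{xx}=-|e|,\qquad F_x(0,t)=0,\qquad -F_x(1,t)=kF(1,t)=|e(\cdot,t)|_{L^1}.
\end{equation}
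The first lemma is the inequality $F_t\leq\mu F_{xx}$, integrated in time.

\begin{lemma}\label{lem1}
For all $x\in[0,1]$ and $0\leq t_1\leq t_2$,
\[
F(x,t_2)-F(x,t_1)\leq-\mu\int_{t_1}^{t_2}|e(x,t)|\,dt .
\]
\end{lemma}

\begin{proof}
Fix $t$, omit it from the notation, and use primes for space derivatives. For $\varepsilon>0$, the function $r:=\sqrt{w^2+\varepsilon^2}$ satisfies
\[
r'=\frac wr\,w',\qquad r''=\frac wr\,w''+\frac{\varepsilon^2(w')^2}{r^3}\geq\frac wr\,w''.
\]
By \eqref{error}, we have $r'(0)=0$ and $r'(1)/k+r(1)=\varepsilon^2/r(1)\leq\varepsilon$. One integration by parts gives
\[
\int_0^1G(x,s)\frac{w(s)}{r(s)}w''(s)\,ds\leq\int_0^1G(x,s)r''(s)\,ds=\frac{r'(1)}k+r(1)-r(x)\leq\varepsilon-|w(x)|.
\]
Let $\varepsilon\to0$, using dominated convergence and $|w/r|\leq1$. In view of \eqref{error} and \eqref{sector}, we get
\begin{equation}\label{kato}
\int_0^1G(x,s)\sign(e(s,t))\,e_t(s,t)\,ds\leq-\mu|e(x,t)|.
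\end{equation}
Since $e(s,\cdot)$ is continuously differentiable, $\int_{t_1}^{t_2}\sign(e(s,t))e_t(s,t)dt=|e(s,t_2)|-|e(s,t_1)|$. The lemma follows by integrating \eqref{kato} over $[t_1,t_2]$ and applying Fubini's theorem.
\end{proof}

We now compare $F$ with $\cos(\xi x)$, which is positive on $[0,1]$, by means of the Lyapunov functional
\[
V(t):=\max_{x\in[0,1]}\frac{F(x,t)}{\cos(\xi x)} .
\]

\begin{lemma}\label{lem2}
For all $T\geq0$, we have $V(T)\leq\exp(-\lambda\mu T)V(0)$.
\end{lemma}

\begin{proof}
Fix $\gamma<\lambda\mu$. Let $m$ be the maximum of $\exp(\gamma t)F(x,t)/\cos(\xi x)$ on $[0,1]\times[0,T]$, attained at $(x_*,t_*)$. It is enough to prove $m\leq V(0)$ and then let $\gamma\to\lambda\mu$. Suppose instead that $m>V(0)$. Then $t_*>0$ and $F_*:=F(x_*,t_*)>0$.

The function
\[
H(x):=F(x,t_*)-m\exp(-\gamma t_*)\cos(\xi x)
\]
is nonpositive and vanishes at $x_*$. By \eqref{F} and $\xi\tan(\xi)=k$, it satisfies $H'(0)=0$ and $H'(1)=-kH(1)$. So $H'(x_*)=0$, even if $x_*$ is an endpoint, and Taylor's formula gives $H''(x_*)\leq0$. That is,
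\begin{equation}\label{touch}
\lambda F_*\leq|e(x_*,t_*)|.
\end{equation}
On the other hand, for $0<h\leq t_*$, Lemma \ref{lem1} and maximality at $(x_*,t_*)$ give
\[
\mu\int_{t_*-h}^{t_*}|e(x_*,t)|\,dt\leq F(x_*,t_*-h)-F_*\leq\big(\exp(\gamma h)-1\big)F_* .
\]
Dividing by $h$ and letting $h\to0$, we find $\mu|e(x_*,t_*)|\leq\gamma F_*<\lambda\mu F_*$. This contradicts \eqref{touch}.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Lemma \ref{lem1} at $x=1$, together with \eqref{F}, gives $|e(\cdot,t)|_{L^1}\leq|e_o|_{L^1}$. For the exponential bound, note that
\[
kG(x,s)\leq1+k-kx\leq(1+k)\cos(\xi x)\qquad\forall x,s\in[0,1].
\]
Indeed, the second inequality compares an affine function with a concave one, is an equality at $x=0$, and reads $1\leq C_0$ at $x=1$, which holds by Remark \ref{rem1}. Hence $kV(0)\leq(1+k)|e_o|_{L^1}$. By \eqref{F} and Lemma \ref{lem2},
\[
|e(\cdot,t)|_{L^1}=kF(1,t)\leq k\cos(\xi)V(t)\leq(1+k)\cos(\xi)\exp(-\lambda\mu t)\,|e_o|_{L^1}.
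\]
This proves \eqref{main}. \qed

\section{Example}

Take $\Psi(z)=\mu z$, $z_o=0$ and $\hat z_o(x)=-\cos(\xi x)$. Assumptions \ref{ass1}--\ref{ass3} hold, and
\[
e(x,t)=\exp(-\lambda\mu t)\cos(\xi x),\qquad F=e/\lambda .
\]
Both lemmas are then equalities, and the error decays exactly at the rate $\lambda\mu$. This rate therefore cannot be improved over the class of diffusivities in Assumption \ref{ass1}. As for the overshoot, the gain $k=1$ gives $\xi\approx0.860$, $C_0\approx1.30$ and $C_1\approx2.01$. We do not claim that $C_0$ is optimal.

\section{Conclusion and Perspectives}

The $L^1$ stability theorem of \cite{BM} follows from the maximum principle for the heat equation, applied to the potential of the absolute estimation error. The same inequality yields both contraction and exponential decay, with an overshoot constant below $\pi/2$ for every gain.

Like the original, this proof concerns classical solutions on an interval. Its last step bounds the Green function $G$ by a multiple of the first eigenfunction. In higher dimensions the Green function is unbounded, so that step would have to be replaced.

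\end{document}
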